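# Logarithmic Speed Is Necessary and Sufficient for Online Multi-Round MapReduce Scheduling with Placement-Dependent Shuffle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much extra speed an online scheduler needs for MapReduce jobs with many tasks and many rounds on $m$ unrelated processors, when the cost of data shuffle may depend on where the tasks are placed. A job becomes fully known at its release, its tasks may be suspended and resumed but not moved, and the objective is total weighted flow time. First, we give a deterministic algorithm with speed $O(\log m)$ whose cost never exceeds that of an optimal unit-speed schedule, whatever the number of jobs, tasks and rounds. It reduces online scheduling to a pricing problem for a single job, and it runs in polynomial time when transfer times do not depend on the placement. Then we show that, if local transfers are free and remote ones are slow, every randomized algorithm with speed at most $(\log_2 m)/512$ has competitive ratio at least $2^{m^{1/3}}$, for large $m$. Thus the optimal ratio falls from exponential to at most one within a constant factor of speed.

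## 1 Introduction

A MapReduce computation alternates between stages of parallel tasks and shuffles that carry data from one stage to the next. Its scheduler decides where each task runs and how processors and network ports are shared among jobs. Fotakis, Milis, Zampetakis and Zois [9] gave constant approximations for the offline, single-round problem on unrelated processors. They left the online case as a direction for future work, noting that it requires resource augmentation.

In this paper we study the online preemptive problem for jobs with any number of rounds. We use speed augmentation [14]: the algorithm's resources have speed $s$, and its total weighted flow time is compared with that of an optimal offline schedule of speed one.

**Motivation.** Two features of MapReduce jobs take them outside the known online techniques. The resources that a job needs change as it advances, so delaying it on one processor changes when it will need the others. Moreover, its placement decisions persist, because data written in one round must be read in the next. For independent tasks, speed $1+\epsilon$ suffices for a constant ratio [2, 6]. We ask whether any speed that depends only on the cluster suffices when both features are present, and if so, what that speed is.

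**Related Work.** For total weighted completion time without preemption, [9] gives a 54-approximation, and an 81-approximation when the shuffle uses separate input processors. Transfer times there do not depend on the placement. For $r$ rounds, an $O(r)$-approximation is known [8].

For online flow time, Moseley et al. [16] obtain constant ratios with speed $1+\epsilon$ on identical processors, and on unrelated processors if each job has one Map task and one Reduce task. Agrawal et al. [1] treat general precedence graphs on identical processors. Goel et al. [10] use a logarithmic increase in network capacity to schedule file transfers.

The closest results concern *polytope scheduling* [13], where the rates of the jobs obey $D$ packing constraints. Jäger, Lindermayr and Zondervan [12] recently gave an $O(\log D)$-speed 4-competitive algorithm, and showed that a constant ratio requires speed $\Omega(\sqrt{\log D})$. In that model the feasible rates depend neither on how far a job has advanced nor on earlier decisions. It therefore expresses neither rounds nor irrevocable placement. On the other hand, their algorithm does not need to know job sizes, whereas ours does.

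**Our Results.** In Section 2 we consider an abstract problem with $D$ resources, in which each job has an arbitrary set of possible executions, called *plans*. Suppose that, given resource prices, we can find an $\alpha$-approximately cheapest plan for one job. We prove that speed $O(\alpha\log 2D)$ then suffices to match the offline optimum deterministically (Theorem 1). The internal structure of the jobs plays no role, so the theorem covers arbitrary precedence graphs, routing choices and communication costs.

In Section 3 we apply it to MapReduce jobs.

- With arbitrary transfer times and unrestricted computation, speed $O(\log m)$ gives ratio 1 (Theorem 2).
- With placement-independent transfer times, as in [9], this is achieved in polynomial time (Theorem 3).
- With free local and slow remote transfers, speed at most $(\log_2 m)/512$ forces ratio $2^{m^{1/3}}$ for large $m$, even for randomized algorithms and unit weights (Theorem 4).

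To our knowledge, these are the first online flow time guarantees for multi-task, multi-round jobs on unrelated processors that depend on $m$ alone. The lower bound uses very many rounds, and processors that serve both Map and Reduce tasks. It also uses irrevocable placement, so it does not close the gap in [12].

The algorithm borrows exponential prices from Awerbuch, Azar and Plotkin [3], and derandomized random delays from shop scheduling [15, 17]. Ranking a job by the weight released before it appears in [7, 12]. Exponential prices alone give bounds that depend on the range of weights and durations. We remove this dependence by keeping several reservation tables, each with its own clock, and stopping a table when its jobs have become negligible. The lower bound combines the nested halving of Azar, Naor and Rom [5] with jobs that must be placed before the right placement is revealed.

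**Problem statement and notation.** There are $m\ge2$ processors. Each has three resources: a CPU, an input port and an output port. Job $j$ has release time $r_j\ge 0$ and weight $w_j>0$, and it is revealed completely at time $r_j$. Jobs are numbered in order of release.

A job is a sequence of *stages*, alternately Map and Reduce, and each stage is a set of tasks. Task $x$ takes time $p_{i,x}$ on the CPU of processor $i$. Tasks $x$ and $y$ in consecutive stages are joined by a *Shuffle task*. If $x$ is placed on $i$ and $y$ on $i'$, this takes time $t_{x,y}(i,i')$ and occupies the output port of $i$ and the input port of $i'$. It may start when $x$ is complete. Task $y$ may start when the preceding stage and all Shuffle tasks into $y$ are complete. Times are non-negative integers or $\infty$. We assume that every job can be completed and needs at least one time unit.

Tasks may be suspended, resumed and time-shared, but do not migrate. At speed $s$, the rates of the tasks using any one resource sum to at most $s$. The *flow time* of a job is its completion time minus $r_j$. We fix an arbitrary unit-speed schedule with piecewise constant rates and flow times $F_j^*$, and write $\mathrm{OPT}=\sum_j w_jF_j^*$. For $U\subseteq\mathbb R$, $|U|$ is its measure.

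## 2 Online plan scheduling problem

There are $D$ resources. A *plan* has a length $d\ge1$ and a piecewise constant usage function $u:[0,d)\to[0,1]^D$, extended by zero elsewhere. Its *load* on resource $e$ is $b_e=\int u_e\le d$. Each job has a nonempty set of plans. The scheduler selects one and moves through it at any time-varying pace. At position $z$ and pace $\rho\ge0$, the job uses resource $e$ at rate $\rho\, u_e(z)$.

The reference schedule gives each job a plan $u^*_j$ of length $F_j^*$, with loads $b^*_{e,j}$, such that $\sum_j u^*_{e,j}(t-r_j)\le1$ for all $e$ and $t$. Hence every set $J$ of jobs satisfies

$$\sum_{j\in J}b^*_{e,j}\le\Big|\bigcup_{j\in J}[r_j,r_j+F_j^*)\Big|. \tag{1}$$

An *$\alpha$-oracle* receives a job $j$ and prices $\lambda\in\mathbb R_{\ge0}^D$. It returns a plan whose *cost* $w_jd+\sum_e\lambda_eb_e$ is at most $\alpha$ times that of any plan of $j$.

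We make no attempt to optimize constants, and set

$$M=120D,\qquad \beta=4000\alpha,\qquad \sigma=\lceil5\log_2M\rceil .$$

### 2.1 Admitting jobs to lanes

For every integer $k$ there is a *lane* $k$. It has a continuous clock $\tau_k(t)$, with $\tau_k(0)=0$ and rate $\tau_k'(t)\in[0,1]$. For each resource $e$, the lane stores three functions of its clock value:

- a price $\lambda_{k,e}$, initially $M^{k-1}$;
- a reserved usage $Y_{k,e}$, initially $0$;
- a potential $\phi_{k,e}$, initially $1$.

A job waits until it is admitted to a lane. It then receives an interval of that lane's clock, and it *departs* when the clock reaches the end of the interval. Its plan will be complete by then. Let $W(t)$ be the weight of the jobs that are released and have not departed at time $t$. Let $W_j(t)$ be the weight of those among them with index at most $j$.

**Algorithm LANES, admission.** Until it is admitted, job $j$ makes an attempt at time $t=r_j+T$ for $T=\frac1{16},\frac14,1,4,\dots$ Simultaneous attempts are handled one at a time, after any departures.

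1. Let $k=\lfloor\log_MW_j(t)\rfloor$.
2. Let $I$ be the first interval $[qT,(q+1)T)$, $q\in\mathbb Z$, with $qT\ge\tau_k(t)+T$.
3. Call the oracle with the prices of lane $k$ on $I$. If the returned plan costs more than $\beta w_jT$, the attempt fails.
4. Otherwise admit $j$ to lane $k$, with this plan and interval $I$. For an offset $o$ in the closed first half of $I$, define
$$a_e=\frac{b_e}{\beta T},\qquad v_e(\tau)=\frac d{\beta T}\,u_e\Big(\frac{2d(\tau-o)}T\Big).$$
Choose $o$ to minimize $\int_I\sum_e\phi_{k,e}\,(1+v_e)/(1+a_e)\,d\tau$.
5. On $I$, multiply $\lambda_{k,e}$ by $1+a_e$, add $v_e$ to $Y_{k,e}$, and multiply $\phi_{k,e}$ by $(1+v_e)/(1+a_e)$.

Note that $I\subseteq[\tau_k(t)+T,\tau_k(t)+3T)$. An earlier interval of the same lane with length at most $T/4$ therefore ends before $I$ begins. An earlier interval of length at least $T$ either contains $I$ or is disjoint from it. So the prices are constant on $I$, and Step 3 is well defined.

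The test in Step 3 gives $d\le\beta T$ and $\sum_e\lambda_{k,e}b_e\le\beta w_jT$. Thus, with the prices before the update,

$$a_e\in[0,1],\qquad v_e(\tau)\in[0,1],\qquad \sum_e\lambda_{k,e}\,a_e\le w_j. \tag{2}$$

Write $T_j$ and $I_j$ for the values at the admission of $j$, and $J_k$ for the jobs admitted to lane $k$.

**Lemma 1.** *At any time, the jobs in lane $k$ have total weight less than $M^{k+1}$. Moreover, for every $\tau$,*

$$\sum_e\big(\lambda_{k,e}(\tau)-M^{k-1}\big)\le\sum_{j\in J_k:\ \tau\in I_j}w_j<M^{k+1}.$$

*In particular, $\lambda_{k,e}\le2M^{k+1}$.*

*Proof.* Let $j$ be the job of largest index now in the lane. All the others were released no later than $j$ and had not departed when $j$ was admitted. They were therefore counted in $W_j$, which was less than $M^{k+1}$.

By (2), admitting $j$ raises the sum of the prices by at most $w_j$, and only on $I_j$. This gives the first inequality. For the second, consider the last admission of a job with $\tau\in I_j$. The clock is then below $\tau$, so all these jobs are in the lane together. ∎

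### 2.2 Merging the lanes

**Algorithm LANES, execution.** Job $j$ moves through its plan linearly in the clock of its lane, starting at its offset $o$ and finishing at $o+T_j/2$. Let $k^*$ be the highest nonempty lane at the current time. The clocks run as follows.

1. An empty lane has rate $1$.
2. A nonempty lane $k\le k^*-2$ is *stopped* and has rate $0$.
3. A nonempty lane $k\in\{k^*-1,k^*\}$ is *running* and has rate $1/\max\{1,\ \max_eY_{k,e}(\tau_k)/\sigma\}$.

Stopping or slowing a lane affects all its jobs equally, so it preserves their relative offsets. Lane $k$ uses resource $e$ at rate $2\beta\,Y_{k,e}(\tau_k)\,\tau_k'\le2\beta\sigma$. At most two lanes are running, so speed $4\beta\sigma$ suffices.

Prices are bounded by $2M\sum_jw_j$, while the threshold in Step 3 grows without bound. Hence every job is admitted. The highest nonempty lane always advances at a rate bounded away from zero, so every job departs. We may therefore define the finite quantities

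$$\mathrm{ALG}=\int W(t)\,dt,\qquad V=\sum_jw_jT_j.$$

The algorithm's weighted flow time is at most $\mathrm{ALG}$. From now on $\lambda_{k,e}$, $Y_{k,e}$ and $\phi_{k,e}$ denote the final functions. Their values at $\tau$ are already final when the clock reaches $\tau$.

Let $H_k=\{t:W(t)\ge M^k\}$. Summing a geometric series at each time gives

$$\sum_kM^k|H_k|\le2\,\mathrm{ALG}. \tag{3}$$

The jobs counted in $W_j(r_j+T)$ are present throughout $[r_j,r_j+T)$. Consequently,

$$[r_j,r_j+T)\subseteq H_k\quad\text{whenever $j$ attempts lane $k$ at time } r_j+T. \tag{4}$$

The time *lost* by lane $k$ is $\Delta_k=\int(1-\tau_k'(t))\,dt$. Put $\Delta=\sum_kM^{k+1}\Delta_k$.

**Lemma 2.** *We have $\Delta\le40\,\mathrm{ALG}/M$ and $\mathrm{ALG}\le6V$.*

*Proof.* Let $Q_k$ be the measure of the clock values at which lane $k$ is nonempty. Consider a connected component, of length $c$, of $\bigcup_{j\in J_k}[r_j,r_j+T_j]$. Its jobs have $T_j\le c$ and are admitted within a clock range of length at most $c$. Each stays for at most $3T_j$ clock units. Together they occupy a clock range of length at most $4c$. By (4), $Q_k\le4|H_k|$.

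We first bound the time lost while running. At an admission, $\int v_e\,d\tau=b_e/(2\beta)$. If the offset were uniform in its range of length $T/2$, the expectation of $v_e(\tau)$ would be at most $a_e$ for every $\tau$. So the minimizing offset does not increase $\int_I\sum_e\phi_{k,e}$. With $\Omega_k=\bigcup_{j\in J_k}I_j$, it follows that

$$\int_{\Omega_k}\sum_e\phi_{k,e}\,d\tau\le D|\Omega_k|\le DQ_k.$$

The product of the factors $1+v_e(\tau)$ over all admissions equals $\phi_{k,e}\lambda_{k,e}/M^{k-1}$. Since $2^v\le1+v$ on $[0,1]$, Lemma 1 gives $2^{Y_{k,e}}\le2M^2\phi_{k,e}$. Also $(y/\sigma-1)^+\le2^{y-\sigma}$ for all $y$. Hence the time that lane $k$ loses while running is

$$\int_{\Omega_k}\Big(\max_e\frac{Y_{k,e}}\sigma-1\Big)^+d\tau\le2^{-\sigma}\cdot2M^2DQ_k\le\frac{Q_k}{M^2}.$$

By (3), these losses contribute at most $8\,\mathrm{ALG}/M$ to $\Delta$.

The same estimate shows that lane $k$ is running for at most $2Q_k\le8|H_k|$ units of real time. While $k$ is the highest nonempty lane, the stopped lanes contribute to $\Delta$ at rate at most $\sum_{k'\le k-2}M^{k'+1}\le2M^{k-1}$. By (3), they contribute at most $32\,\mathrm{ALG}/M$ in total. This proves the first claim.

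Job $j$ waits for time $T_j$. It then stays for at most $3T_j$, plus the time its lane loses meanwhile. By Lemma 1, $\mathrm{ALG}\le4V+\Delta\le4V+\mathrm{ALG}/3$. ∎

### 2.3 Comparing with the optimum

It remains to bound the waiting cost $V$. If a job waits too long, its plan in the reference schedule must have been expensive. The reference schedule cannot contain too many such plans.

We use one elementary fact. If every interval in a finite family is extended on the same side by $c$ times its length, the measure of the union grows by a factor of at most $1+c$. This follows by extending each connected component instead.

**Theorem 1.** *Given an $\alpha$-oracle, Algorithm LANES is a deterministic online algorithm with speed $O(\alpha\log2D)$ and total weighted flow time at most $\mathrm{OPT}$. It executes exactly one plan for each job.*

*Proof.* Call $j$ *late* if $T_j>F_j^*/12$. Since $F^*_j\ge1$, a late job was not admitted at its first attempt. It therefore failed at $T_j'=T_j/4$, where $F_j^*<48T_j'$. Let $k_j$, $I'_j$ and $\pi_{e,j}$ be the lane, interval and prices of this failed attempt. The oracle guarantee gives $w_jF_j^*+\sum_e\pi_{e,j}b^*_{e,j}>4000\,w_jT_j'$, and so

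$$\sum_e\pi_{e,j}b^*_{e,j}\ge960\,w_jT_j. \tag{5}$$

For $\theta\ge0$, let $U_{k,e,\theta}$ be the union of the intervals $[r_j,r_j+T_j')$ over the late jobs with $k_j=k$ and $\pi_{e,j}>\theta$. By (1) and the fact above, these jobs have total reference load at most $48|U_{k,e,\theta}|$ on $e$. Integrating over $\theta$ gives

$$\sum_{j\text{ late}}\sum_e\pi_{e,j}b^*_{e,j}\le48\sum_{k,e}\int_0^{2M^{k+1}}|U_{k,e,\theta}|\,d\theta. \tag{6}$$

Write $U=U_{k,e,\theta}$. For $\theta<M^{k-1}$ we use $|U|\le|H_k|$, which follows from (4). By (3), this range contributes at most $2D\,\mathrm{ALG}/M$ to the sum of integrals.

Now let $\theta\ge M^{k-1}$, and consider a job defining $U$. If $\tau$ is the clock value at its failed attempt, the clock maps $[r_j,r_j+T_j')$ into $[\tau-T_j',\tau]$. This lies in $I_j'$ extended to the left by three times its length. Prices only increase, so $\lambda_{k,e}>\theta$ throughout $I_j'$. Therefore

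$$|U|=\int_U\tau_k'\,dt+\int_U(1-\tau_k')\,dt\le|\tau_k(U)|+\Delta_k\le4\,\big|\{\tau:\lambda_{k,e}(\tau)>\theta\}\big|+\Delta_k .$$

By Lemma 1, this range contributes at most

$$4\sum_{k,e}\int\big(\lambda_{k,e}-M^{k-1}\big)\,d\tau+2D\Delta\le4V+2D\Delta.$$

By Lemma 2, the sum of integrals in (6) is at most $4V+82D\,\mathrm{ALG}/M\le10V$. Combining (5) and (6) gives $\sum_{j\text{ late}}w_jT_j\le V/2$. The other jobs contribute at most $\mathrm{OPT}/12$ to $V$. Hence $V\le\mathrm{OPT}/6$, and $\mathrm{ALG}\le6V\le\mathrm{OPT}$. ∎

## 3 Online Map-Shuffle-Reduce scheduling problem

We now take $D=3m$. A plan of a MapReduce job is any feasible unit-speed schedule of that job alone, including its placement. Changing the pace of a plan preserves all precedence constraints. The reference schedule, restricted to job $j$, is a plan of length $F_j^*$. Plan costs are at least $w_j>0$, so a 2-oracle exists if computation is unrestricted. Theorem 1 gives the following.

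**Theorem 2.** *For arbitrary transfer times and any number of rounds, there is a deterministic, preemptive, non-migratory $O(\log m)$-speed 1-competitive algorithm for total weighted flow time, with no bound on its running time.*

The same argument applies to arbitrary precedence graphs within a job. It also applies to transfers routed through a network, with the links counted among the $D$ resources.

### 3.1 The Transfer Times are Independent of the Placement

We use two classical results.

- Given job-machine costs and processing times on unrelated machines, and a feasible makespan bound $Q$, one can find in polynomial time an assignment of makespan at most $2Q$ that costs no more than any assignment of makespan at most $Q$ (Shmoys and Tardos [18]).
- Transfers that each occupy one output port and one input port have a preemptive schedule whose length is the maximum port load, and it can be found in polynomial time (Gonzalez and Sahni [11]).

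**Lemma 3.** *If transfer times do not depend on the placement, there is a polynomial-time 60-oracle.*

*Proof.* Let $\mathrm{in}(x)$ and $\mathrm{out}(x)$ be the total transfer times into and out of task $x$. Placing $x$ on processor $i$ puts loads $p_{i,x}$, $\mathrm{in}(x)$ and $\mathrm{out}(x)$ on its three resources. Let $c_{i,x}$ be the price of these loads and $q_{i,x}$ their sum. For a placement, let $C_h$ be the total price of stage $h$, and $Q_h$ its makespan with respect to $q$. Every plan with this placement has cost $w_jd+\sum_hC_h$.

In any plan, let $z_h$ be the time at which stage $h$ finishes. Set $z_h=0$ before the first stage and $z_h=d$ after the last. Stage $h$ uses CPUs within $[z_{h-1},z_h]$, input ports within $[z_{h-2},z_h]$ and output ports within $[z_{h-1},z_{h+1}]$. Summing these lengths gives $\sum_hQ_h\le5d$.

Conversely, any placement can be executed by alternating stages and shuffles. Stage $h$ takes at most $Q_h$, and the next shuffle takes at most $\max\{Q_h,Q_{h+1}\}$ by [11]. This plan has $d\le3\sum_hQ_h$.

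Finally, we minimize $w_jQ_h+C_h$ within a factor of 4, separately for each stage, by applying [18] with every power of two up to the total finite size. The overall factor is $3\cdot4\cdot5=60$. ∎

With this oracle, each job makes polynomially many attempts and each plan has polynomially many pieces. The integral in Step 4 is piecewise linear in the offset. Its breakpoints occur where a breakpoint of the new plan meets one of the lane, so it can be minimized by enumeration. Only lanes that are attempted need to be stored. We obtain:

**Theorem 3.** *If transfer times do not depend on the placement, Algorithm LANES is a polynomial-time $O(\log m)$-speed 1-competitive algorithm for total weighted flow time, for any number of rounds.*

*Remark.* In [9] a transfer occupies only its receiving side, which is either an input processor or the Reduce processor itself. Lemma 3 covers both variants: omit $\mathrm{out}(x)$ and charge $\mathrm{in}(x)$ to the appropriate resource.

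### 3.2 The Transfer Times may Depend on the Placement

We now show that the speed in Theorem 2 is optimal up to a constant. Let $1\le s\le(\log_2m)/512$. Round $s$ up to an integer, which at most doubles it, and set

$$L=128s,\qquad g=\lfloor\sqrt m\rfloor,\qquad N=16\big\lceil2^{m^{1/3}}\big\rceil,$$

$$E_0=8N,\qquad h_\ell=4sE_{\ell-1},\qquad E_\ell=2Nh_\ell\quad(1\le\ell\le L).$$

An *epoch* of level $\ell$ has length $E_\ell$ and lives on a set $S$ of $2^\ell g$ processors. An epoch of level $0$ is called a *step* and releases no jobs. An epoch of level $\ell\ge1$ consists of $N$ periods, each made of two *slots* of length $h_\ell$.

For each period, independently draw a uniformly random half $A$ of $S$ and a uniformly random perfect matching $\Pi$ of $S$. Form $B$ by choosing one end of each pair of $\Pi$, independently and uniformly. At the start of the period, release one job of weight 1 with $2h_\ell$ stages and the following tasks.

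- In each of the first $h_\ell$ stages, every $i\in A$ has a unit task that can run only on $i$.
- Every pair of $\Pi$ has a *chain*, with one task in each stage, that can run only on the two processors of the pair. These tasks have length 0 in the first $h_\ell$ stages and length 1 in the last $h_\ell$.
- The transfer between consecutive tasks of a chain takes time 0 if they share a processor, and $\infty$ otherwise. All other transfers take time 0.

The *host* of the first slot is $S\setminus A$, and the host of the second is $S\setminus B$. Each slot is filled by $4s$ consecutive epochs of level $\ell-1$, which live on its host and use fresh randomness. The instance is one epoch of level $L$. It needs $2^Lg\le m$ processors and does not depend on the algorithm.

Each job poses a dilemma. Its first half avoids the lower levels only during its first slot. But to run that half, the algorithm must place the chains, and it does not yet know $B$.

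**Lemma 4.** *Every such instance has a non-preemptive unit-speed schedule of total flow time $LE_L$.*

*Proof.* Place the chains of each job on $B$, and execute one stage per time unit from its release. The job works on $A$ in its first slot and on $B$ in its second. Meanwhile all lower levels work inside the complementary host. So there are no conflicts, and exactly one job of each level is present at any time. ∎

Fix a deterministic algorithm of speed $s$. We may assume that it never splits a chain, since its cost is otherwise infinite. For a job $j$ with sets $A_j,\Pi_j,B_j$, let $f_j$ be the time at which its first stage finishes. By then, the set $X_j$ of processors holding its chains is fixed. It contains one end of each pair of $\Pi_j$.

**Lemma 5.** *For large $m$, with probability at least $1/2$, the following holds for every job $j$ and every step of its epoch from time $r_j$ on. Let $\ell$ be the level of $j$, and $Z$ the processor set of the step.*

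*(a) If the step is outside the first slot of $j$, then $|Z\cap A_j|\ge g/16$.*

*(b) If $f_j$ is earlier than both the start of the second slot of $j$ and the start of the level-$(\ell-1)$ epoch containing the step, then $|Z\cap X_j|\ge g/16$.*

*Proof.* The timeline is deterministic, so we may fix a job and a step by their positions. Condition on the set $S$ of the job's epoch. Let $G$ be the host of the slot of this epoch that contains the step, and let $n=|G|=|S|/2\ge g$. We use Hoeffding's inequality for sampling with or without replacement [4]: a count over at most $n$ samples deviates from its mean by $\delta n$ with probability at most $2e^{-2\delta^2n}$.

We first show that, except with probability $e^{-\Omega(g)}$, the relevant set $A_j$ or $X_j$ has at least $n/8$ elements in $G$.

In case (a), $G$ is a uniformly random half of $S$, independent of $A_j$. The intersection has mean $n/2$.

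In case (b), suppose first that the step lies in the second slot of $j$. Then $X_j$ was fixed before $B_j$ had any influence on the input. Given the past, each of its $n$ elements lies in $G=S\setminus B_j$ independently with probability $1/2$.

For any other slot in case (b), $G$ is a uniformly random half of $S$, independent of $\Pi_j$. Split $S$ into $S'$ and $S''$ so that each pair has one end in each. Except with probability $e^{-\Omega(g)}$, $G$ has at least $0.4n$ elements in each part. Given $G\cap S'$, the set $G\cap S''$ is uniform among the subsets of $S''$ of its size. The number of pairs inside $G$ is then hypergeometric with mean at least $0.16n$. Each such pair contains an element of $X_j$, however $X_j$ was chosen. This proves the claim about $G$.

Now condition on $G$, on $A_j$, and on the history before the level-$(\ell-1)$ epoch containing the step. The relevant set is then fixed. By symmetry, $Z$ is a uniformly random $g$-subset of $G$. Their intersection has mean at least $g/8$, so it is below $g/16$ with probability $e^{-\Omega(g)}$.

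There are $(8sN)^L$ steps and at most $L(8sN)^L$ jobs. A union bound over these $\exp(O(m^{1/3}\log m))$ pairs completes the proof. ∎

**Theorem 4.** *For all sufficiently large $m$ and $1\le s\le(\log_2m)/512$, every randomized online algorithm of speed $s$ has competitive ratio at least $2^{m^{1/3}}$ against an oblivious adversary, when transfer times may depend on the placement and the number of rounds is unrestricted. This holds with unit weights, at most two eligible processors per task, and transfer times that depend only on whether a transfer is local.*

*Proof.* Assume the event of Lemma 5. Regard each stage as lasting from the end of the previous stage, or from the release, until its own end. Call it *charged* if it lies within one step and has unit tasks on at least $g/16$ processors of that step.

We claim that a level-$\ell$ job $j$ that finishes within its epoch has at least $h_\ell/2$ charged stages. At most $E_\ell/E_0=h_\ell/4$ of its stages cross a step boundary. There are two cases.

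Suppose that $f_j$ is earlier than the start of the second slot of $j$. Consider the last $h_\ell$ stages. Each takes time at least $1/s$, so at most $sE_{\ell-1}=h_\ell/4$ of them lie within the level-$(\ell-1)$ epoch containing $f_j$. By Lemma 5(b), the others are charged unless they cross a step boundary.

Otherwise, stages $2,\dots,h_\ell$ are all executed after the first slot. By Lemma 5(a), they are charged unless they cross a step boundary. The claim follows in both cases.

For an epoch $\mathcal E$ of level $\ell\ge1$, write $|\mathcal E|=E_\ell$. Let $y_{\mathcal E}$ be the fraction of its $N$ jobs that are unfinished at its end. Its charged stages account for at least

$$N(1-y_{\mathcal E})\cdot\frac{h_\ell}2\cdot\frac g{16}=(1-y_{\mathcal E})\,\frac{g|\mathcal E|}{64}$$

units of work done on the processors of the current step. Those processors can do only $sgE_L$ work over the whole instance. Therefore

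$$\sum_{\mathcal E}(1-y_{\mathcal E})|\mathcal E|\le64sE_L=\tfrac12LE_L .$$

Since $\sum_{\mathcal E}|\mathcal E|=LE_L$, the length-weighted average of $y_{\mathcal E}$ is at least $1/2$.

The jobs of an epoch are released $2h_\ell$ apart. Its unfinished jobs thus have total flow time at least

$$2h_\ell(1+2+\dots+Ny_{\mathcal E})\ge \frac N2\,y_{\mathcal E}^2\,|\mathcal E|.$$

By convexity, the algorithm pays at least $NLE_L/8$. Its expected cost is therefore at least $NLE_L/16$.

A randomized algorithm is a distribution over deterministic ones, so it has at least this expected cost on some instance. By Lemma 4, its ratio is at least $N/16\ge2^{m^{1/3}}$. ∎

*Remark.* The infinite transfer times can be replaced by $sNLE_L$, since using one such transfer already costs enough. The proof also applies if the algorithm may kill an unfinished task and restart it elsewhere after resending its input. It only uses that completed tasks stay where they are.

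**Corollary 1.** *For preemptive multi-round MapReduce scheduling with placement-dependent transfer times, and with no restriction on running time, speed $\Theta(\log m)$ is necessary and sufficient for a constant competitive ratio. The same holds for any ratio polynomial in $m$, for deterministic and randomized algorithms alike.*

## 4 Conclusions

Logarithmic speed compensates for not knowing future jobs, however many rounds they have and however their placement affects their communication. With a constant factor less speed, the competitive ratio can be exponential in a power of $m$.

Two questions remain. Our lower bound needs placement-dependent transfers, so Theorem 3 may not be tight for the shuffle model of [9]. Also, our algorithm resumes suspended tasks. In the preemption-restart model suggested in [9], where a suspended task loses its progress, Theorem 4 still applies but we prove no upper bound.
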